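\documentclass[12pt,a4paper]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,mathrsfs,parskip,hyperref}

\newcommand{\ER}{{\it ER}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\scrC}{{\mathscr C}}
\newcommand{\scrH}{{\mathscr H}}
\newcommand{\scrS}{{\mathscr S}}
\newcommand{\ep}{{\epsilon}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Asymptotic equivalence of the critical\\components of some random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
At criticality, contiguity of Erd\H os-R\'enyi graphs, and remote contiguity
at polynomial rates, tolerate only perturbations much smaller than the
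critical window. We compare only the largest components instead, up to
isomorphism, and find that they are universal in total variation. Let edges
occur independently with probabilities $(1+\theta n^{-1/3})T(x,y)$, where $T$
is a symmetric stochastic matrix whose entries and centred bubble sums are
$o(n^{-1/3})$. For fixed $\theta$ and $m$, we couple this graph with the
Erd\H os-R\'enyi graph so that, with high probability, the $m$ largest
components have exactly the same sizes, and each Erd\H os-R\'enyi component
spans its counterpart. If a sum of traces that counts short cycles is also
$o(n^{1/3})$, the components are isomorphic, even when the whole graphs are
asymptotically singular. For percolation on vertex-transitive graphs with
spectrum bounded away from $-1$, both conditions are necessary for the
respective conclusions to hold at every $\theta$. On the $n$-cycle with
connection range $W$, both conclusions hold at every $\theta$ if and only if
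$W\gg n^{5/6}$.\\[.3em]
{\bf Keywords} random graphs, asymptotic equivalence, critical window,
percolation, universality\\
{\bf MSC} 05C80, 60K35, 60B10, 60G30.
\end{abstract}

\section{Asymptotic properties of critical random graphs}
\label{sec:intro}

The largest components of the Erd\H os-R\'enyi (\ER) graph with edge
probability $(1+\theta n^{-1/3})/n$ are known in great detail. Their sizes,
divided by $n^{2/3}$, converge in distribution \citep{Aldous97}, and so do
their metrics, divided by $n^{1/3}$ \citep{ABG12}. One would like to carry
this knowledge over to other edge probabilities all at once, by comparing
distributions.

\citet{Janson10} characterized asymptotic equivalence (vanishing
total-variation distance) and contiguity for graphs with independent edges.
\citet{KR24} enlarged the class of admissible perturbations by means of remote
contiguity \citep{Kleijn21}, which transfers events whose probabilities decay
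at a known rate. They point out that this falls short at criticality.
Polynomial rates permit changes of order $(\log(n)/n)^{1/2}$ in the mean
degree, whereas the critical window has width $n^{-1/3}$. For larger changes
the two graphs are too easy to tell apart.

\subsection{Comparison of the largest components}

The tests that tell the graphs apart inspect all $n$ vertices, of which only
about $n^{2/3}$ lie in the largest components. We therefore ask when
\emph{these components alone, as unlabelled graphs}, are asymptotically
equivalent to those of the \ER\ graph.

We consider edge probabilities $(1+\theta n^{-1/3})T(x,y)$, with $T$ symmetric
and stochastic and with entries $o(n^{-1/3})$. Theorem~\ref{thm:suff} involves
two conditions on the return probabilities of $T$. Under the first, any fixed
number of largest components can be coupled to have equal sizes and to differ
only in edges that close short cycles. Under both, they can be coupled to be
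isomorphic, so that every distributional statement about their isomorphism
classes transfers, at any scale. Neither transitivity nor a uniform spectral
gap is assumed. For vertex-transitive graphs with spectrum bounded away from
$-1$, the conditions are necessary as well as sufficient for equivalence at
every $\theta$ (corollary~\ref{cor:iff}). In that class, Aldous's limit at
every $\theta$ already forces equivalence of the sizes in total variation.

The closest earlier condition is that of \citet{Nachmias09}. For transitive
graphs he assumes a non-backtracking form of our first condition, with $O$ in
place of $o$, and proves that the largest component has size of order
$n^{2/3}$. The \ER\ scaling limits have since been obtained for weighted
graphs close to an $L^3$ graphon \citep{BBBSW23}, for the hypercube and a class
of transitive graphs with mixing time $o(n^{1/15})$ \citep{BBN24}, and for
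high-dimensional tori \citep{BN25}. Those theorems give weak convergence after
rescaling. Ours gives equality without rescaling and allows mixing times up to
$o(n^{1/3})$. On the other hand it requires degrees larger than $n^{1/3}$,
which excludes the hypercube and nearest-neighbour tori. Unlabelled contiguity
of whole graphs is known for block models below the recovery threshold
\citep{MNS15,MSS24}, and \citet{DKLP11} construct a contiguous model for the
emerging giant of the \ER\ graph itself.

The proof applies the chain rule for relative entropy to a breadth-first
search, treating the labels as side information. This device is familiar from
geometric graphs, see \citet{LMSY22}. The search has about $n^{2/3}$ steps, so
the mean number of children in each step must be correct up to $o(n^{-1/3})$.
A resolvent identity, (\ref{eq:resolvent}) below, gives this precision. To
estimate its terms we dominate the search by percolation on a tree of walks,
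as in \citet{Nachmias09}, and size-bias along a spine, as in \citet{LPP95}. A
separate argument places the edges that close long cycles.

Section~\ref{sec:ER} fixes notation and states the results.
Section~\ref{sec:equiv} proves sufficiency and necessity, and extends the
former to small perturbations of $T$. Section~\ref{sec:examples} treats
expanders and tori, and section~\ref{sec:disc} discusses what remains open.
Quoted results are collected in appendix~\ref{app:tools}.

\section{Homogeneous and inhomogeneous \ER\ graphs at criticality}
\label{sec:ER}

Fix $\theta\in\mathbb R$ and write $N=n^{1/3}$ and $\lambda=1+\theta/N$. Let
$T=T_n$ be a symmetric, non-negative $n\times n$ matrix with row sums one and
eigenvalues $1=\mu_1\geq\dots\geq\mu_n$. In the graph $Y^n$ on
$[n]=\{1,\dots,n\}$, distinct vertices $x,y$ are joined independently with
probability $\lambda T(x,y)$. The matrix $J$ with all entries $1/n$ gives the
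homogeneous \ER\ graph $X^n$. The $i$th largest component is denoted by
$\scrC_i$, with ties broken arbitrarily. Define
\[
\beta_n=\max_x\sum_{k\geq1}k\Bigl(T^{2k}(x,x)-\frac1n\Bigr),\qquad
\tau_n=\tr T^3+\sum_{k\geq2}\bigl(\tr T^{2k}-1\bigr).
\]
All summands are non-negative. The \emph{bubble condition} is
\begin{equation}\label{eq:B}\tag{B}
\max_{x,y}T(x,y)=o(n^{-1/3}),\qquad \beta_n=o(n^{-1/3}),
\end{equation}
and the \emph{cycle condition} is
\begin{equation}\label{eq:C}\tag{C}
\tau_n=o(n^{1/3}).
\end{equation}

\begin{theorem}\label{thm:suff}
Assume \eqref{eq:B}, and fix $\theta\in\mathbb R$ and $m\geq1$. There are
couplings of $X^n$ and $Y^n$ under which the following holds with probability
tending to one. For each $i\leq m$, the graph $\scrC_i(X^n)$ is isomorphic to
a spanning subgraph of $\scrC_i(Y^n)$, by a bijection that changes all graph
distances by $o(n^{1/3})$, uniformly. In particular,
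$|\scrC_i(X^n)|=|\scrC_i(Y^n)|$.

If \eqref{eq:C} holds as well, then with probability tending to one
$\scrC_i(X^n)$ and $\scrC_i(Y^n)$ are isomorphic for all $i\leq m$.
\end{theorem}

We say that \emph{the sizes are equivalent at $\theta$} if, for every $m$, the
laws of $(|\scrC_i|)_{i\leq m}$ in $X^n$ and $Y^n$ are asymptotically
equivalent. We say that \emph{the components are equivalent at $\theta$} if
this holds for their isomorphism classes. We call $T$ \emph{transitive} if it
is invariant under a transitive group of permutations of $[n]$.

\begin{theorem}\label{thm:nec}
There is an absolute constant $\theta_0<0$ such that the following holds for
transitive $T$ with entries at most $1/2$.
\begin{itemize}
\item[(i)] Suppose that, for one $\theta\leq\theta_0$, the sequence
$(n^{-2/3}|\scrC_i|)_{i\geq1}$ has the same finite-dimensional limits in $Y^n$
as in $X^n$. Then
\begin{equation}\label{eq:spec}
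\sum_{i\geq2}\frac{\mu_i^2}{(1-\mu_i)^2}=o(n^{2/3}).
\end{equation}
\item[(ii)] If \eqref{eq:B} holds and the components are equivalent at some
$\theta$, then \eqref{eq:C} holds.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:iff}
Let $T$ be the transition matrix of simple random walk on a vertex-transitive
graph of degree $d\geq2$ (a loop at each vertex is allowed), and assume that
$\liminf_n\mu_n>-1$. The sizes are equivalent at every $\theta$ if and only if
\eqref{eq:spec} holds. The components are equivalent at every $\theta$ if and
only if \eqref{eq:C} holds.
\end{corollary}
\begin{proof}
Here $\max T=1/d=n^{-1}\tr T^2$ and
$n\beta_n=\sum_{i\geq2}\mu_i^2/(1-\mu_i^2)^2$, so \eqref{eq:B} is equivalent to
\eqref{eq:spec}. Splitting the last sum at $|\mu_i|=1/2$ gives
$n\beta_n\leq2\tr T^2+64\tau_n^2$. Moreover
$(\tr T^2)^2\leq n\tr T^4\leq n(1+\tau_n)$. Hence \eqref{eq:C} implies
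\eqref{eq:B}. Now apply the two theorems.
\end{proof}

\section{Asymptotic equivalence of critical components}
\label{sec:equiv}

In subsections~\ref{sub:search}--\ref{sub:surplus} we assume \eqref{eq:B} and
fix numbers $K,L\geq1$. Positive constants $c,C$ depend only on $\theta,K,L$,
and $n$ is large. We put
\[
b=\max\{\beta_n,\max T\},\quad \ep=(Nb)^{1/2},\quad
\ell=\lceil\ep^{1/2}N\rceil,\quad R=\lceil LN\rceil,\quad \rho=K/N^2 .
\]
Then $\ep\to0$ and $1\ll\ell\ll N$. Also $c\leq\lambda^k\leq C$ for $k\leq4R$.
The number $b$ is used only as an upper bound, so every estimate also holds
for $J$, with the same $b$ and $\ell$. Norms and inner products on
$\mathbb R^n$ refer to counting measure, $|f|=\|f\|_1$ for $f\geq0$, and
products of vectors are pointwise.

\subsection{Breadth-first search and open walks}
\label{sub:search}

Let $S=T-J$, so that $S^k=T^k-J$ for $k\geq1$, and define
\[
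G=\sum_{k=1}^{4R}T^k,\qquad \Gamma=\lambda S(I-\lambda S)^{-1}.
\]

\begin{lemma}\label{lem:kernel}
The matrix $\Gamma$ is well defined, and:
\begin{itemize}
\item[(i)] the rows of $G$ have Euclidean norm at most $CN^{-1/2}$, and the
entries of $G$ and $G^2$ are at most $C/N$;
\item[(ii)] every row $\gamma$ of $\Gamma$ or $\Gamma T$ satisfies
$\|\gamma\|_\infty\leq C\ep/N$, $\|\gamma\|_2\leq C\ep N^{-1/2}$ and
$\|\gamma\|_1\leq C\ep N$;
\item[(iii)] $|nT^k(x,y)-1|\leq C\ep$ for $k\geq\ell$, and
$\sum_{k\leq3\ell}kT^k(x,y)\leq C\ep/N$.
\end{itemize}
\end{lemma}
\begin{proof}
With orthonormal eigenvectors $\psi_i$, the definition of $\beta_n$ gives
\[
\sum_{i\geq2}\psi_i(x)^2\frac{\mu_i^2}{(1-|\mu_i|)^2}\leq4b\qquad(x\in[n]).
\]
Summing over $x$ shows that $N(1-|\mu_i|)\to\infty$, uniformly in $i\geq2$.
Hence $1-\lambda|\mu_i|\geq(1-|\mu_i|)/2$. The display has two further
consequences for a function $f$ on the spectrum of $S$. If
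$|f(\mu)|\leq|\mu|/(1-|\mu|)$, the rows of $f(S)$ have squared norm at most
$4b$. If $|f(\mu)|\leq\mu^2/(1-|\mu|)^2$, the entries of $f(S)$ are at most
$4b$ in modulus, by Cauchy-Schwarz.

The first bound gives the Euclidean norms in (i) and (ii), since the multiple
of $J$ in $G$ adds $16R^2/n$ to the squared norm. The bounds on $G^2$ and
$\|\gamma\|_1$ follow by Cauchy-Schwarz. For the remaining entries, use
$|S(x,y)|\leq b$ for the linear term and the second bound for higher powers.
Finally $|\mu|^{k-2}(1-|\mu|)^2\leq4/k^2$ for $k\geq2$, so
$n|S^k(x,y)|\leq16nb/k^2$.
\end{proof}

Declare each vertex a \emph{root} with probability $\rho$, independently of
everything else. The roots form generation zero and enter a queue in uniformly
random order. While the first vertex of the queue has generation less than
$R$, we \emph{process} it: it leaves the queue, and its undiscovered
neighbours join the end of the queue as its children, in uniformly random
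order. This produces an unlabelled plane forest $F$, together with labels
$x_v\in[n]$. Let $k_v$ be the number of children of $v$, and let $U_v$ be the
set of labels discovered before $v$ is processed.

An ordered pair $(u,v)$ is a \emph{candidate} if $v$ is already waiting behind
$u$ when $u$ is processed. Its \emph{level} $g$ is the generation of $u$. The
vertex $v$ has generation $g$ or $g+1$, and the candidates are determined by
$F$. Given the labelled forest, they are edges independently, with
probabilities $\lambda T(x_u,x_v)$. We call these the \emph{surplus edges}. If
generation $R$ is empty, then $F$ and the surplus edges make up exactly the
components that contain a root.

We realize the search as follows. For each \emph{walk}
$w=(w_0,\dots,w_h)\in[n]^{h+1}$ of length $h\leq R$, take an independent
Bernoulli variable $\xi_w$. Its mean is $\rho$ if $h=0$, and
$\lambda T(w_{h-1},w_h)$ otherwise. Write $x_w=w_h$, and call $w$ \emph{open}
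if $\xi=1$ on all its initial segments. Identify a discovered vertex with the
walk $v$ of its ancestral labels, and read the edge from $x_v$ to an
undiscovered $y$ from $\xi_{vy}$. Every vertex of $F$ is then an open walk. We
write $\PP$ for the resulting law.

Let $Z_h(y)$ count the open walks of length $h$ that end in $y$, and let
$Z=\sum_hZ_h$. Then $\EE Z_h(y)=\rho\lambda^h$, so $\EE|Z|\asymp N^2$. Let
$\scrS$ be a set of walks that is closed under taking initial segments.
Conditioning $\scrS$ to be open, written $\EE_\scrS$, leaves the other
variables $\xi$ unchanged. Classify open walks by their last initial segment
in $\scrS$, if there is one. This gives
\begin{equation}\label{eq:first}
\EE_\scrS\bigl[Z(y)-\#\{s\in\scrS:x_s=y\}\bigr]+\EE_\scrS\,TZ(y)
\leq\frac CN+C\sum_{s\in\scrS}G(x_s,y).
\end{equation}

Under the \emph{spine measure} $\hat\PP$, a walk $w$ is chosen with
probability proportional to $\PP(w\text{ open})$ and is then conditioned to be
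open. For $\Phi\geq0$,
\begin{equation}\label{eq:palm}
\EE\sum_{w\text{ open}}\Phi(w)=\EE|Z|\;\hat\EE\,\Phi(w).
\end{equation}
Given its length $h$ and its end $x$, the reversed spine is a $T$-random walk
from $x$. Write $\hat\EE_{h,x}$ for the corresponding conditional expectation.
Thus $\hat\EE_{h,x}\sum_jf(w_j)\leq(I+G)f(x)$ for $f\geq0$. By
(\ref{eq:first}) and lemma~\ref{lem:kernel},
\begin{equation}\label{eq:spine}
\hat\EE_{h,x}Z(y)\leq1_{\{y=x\}}+C/N,\qquad \hat\EE_{h,x}TZ(y)\leq C/N.
\end{equation}

\begin{lemma}\label{lem:exp}
We have $\hat\EE\exp(cN\,TZ(x_w))\leq C$ and $\hat\EE\exp(c|Z|/N^2)\leq C$.
\end{lemma}
\begin{proof}
Fix $h,x$, let $f=T(x,\cdot)$ or $f\equiv1/n$, and let $a>0$ be a small
constant. Given an open walk ending in $y$, sum $aNf$ over the ends of that
walk and of its open extensions by at most $k$ steps. Let $u_k(y)$ be the
logarithm of the exponential moment of this sum. Then $u_0=aNf$, and $u_k$
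increases with $k$. As long as $u_k\leq1$,
\[
u_{k+1}\leq aNf+\lambda T(e^{u_k}-1)\leq aNf+\lambda T(u_k+u_k^2).
\]
Iterating, we obtain for $k<R$,
\[
u_{k+1}\leq CaN\sum_{j=0}^RT^jf+CG(u_k^2).
\]
Put $\|u\|_*=\|u\|_\infty+N^{-1/2}\|u\|_2$. By lemma~\ref{lem:kernel}(i), the
first term has $\|\cdot\|_*$-norm at most $Ca$, and
$\|G(u^2)\|_*\leq C\|u\|_2^2/N$. Hence $\|u_{k+1}\|_*\leq Ca+C\|u_k\|_*^2$. For
small $a$, induction gives $\|u\|_*\leq2Ca$, where $u=u_R$.

Given the spine $w$, independence yields
\[
\log\hat\EE\bigl[e^{aN\langle f,Z\rangle}\,\big|\,w\bigr]
\leq2\rho\|u\|_1+\sum_{j\leq h}u(w_j).
\]
The first term is bounded, because $\|u\|_1\leq n^{1/2}\|u\|_2\leq CN^2$. For
small $a$ we have $(I+G)u\leq C\|u\|_*\leq1/2$. By lemma~\ref{lem:tools}(ii),
the second term then has exponential moment at most $2$.
\end{proof}

\subsection{Sufficient conditions: the forest}
\label{sub:forest}

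Define a second law $\PP'$ for the labelled forest, with roots chosen as
before. When $v$ is processed, draw $k_v$ from the Poisson law with mean
\[
\nu'_v=\lambda\max\{1-|U_v|/n,\,1/2\}.
\]
Then draw the labels of the children from their conditional law under $\PP$,
given $k_v$ and the past. If that value of $k_v$ is impossible under $\PP$,
stop assigning labels but continue the forest, with $|U_v|$ the number of
vertices discovered. Surplus edges between labelled vertices are added as
before. The $\PP'$-law of $F$ does not depend on $T$.

\begin{proposition}\label{prop:forest}
For the labelled forest with its surplus edges, the Kullback-Leibler
divergence of $\PP$ from $\PP'$ tends to zero. Hence so does the
total-variation distance.
\end{proposition}
\begin{proof}
Under $\PP$, given the past, $k_v$ is a sum of independent Bernoulli variables
with means at most $\lambda b$. Its mean is
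\[
\nu_v=\lambda(1-|U_v|/n-\eta_v),\qquad \eta_v=(S1_{U_v})(x_v).
\]
Its divergence from Poisson$(\nu_v')$ equals its divergence from
Poisson$(\nu_v)$, plus the divergence between the two Poisson laws. By
lemma~\ref{lem:tools}(i), this is at most $Cb^2+(\nu_v-\nu_v')^2/\nu_v'$. Put
$\eta_w=0$ for walks that are never processed. The chain rule and
(\ref{eq:palm}) bound the total divergence by
\[
CN^2\bigl(b^2+\hat\EE\eta_w^2+\hat\PP(|Z|>n/2)\bigr).
\]
The first and last contributions vanish, by \eqref{eq:B} and
lemma~\ref{lem:exp}. Since $|\eta_w|\leq TZ(x_w)+|Z|/n$, that lemma also makes
$(N\eta_w)^2$ uniformly integrable. It remains to show that $N\eta_w\to0$ in
$\hat\PP$-probability.

Stop the search just before $w$ is processed, or at its end if this never
happens. Let $U$ and $D$ be the sets of discovered and processed labels, and
let $\xi_0$ be the indicator of the roots. Summing over processed $v$, define
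\[
M=\sum_v\bigl(\xi_{v\,\cdot}-\lambda T(x_v,\cdot)\bigr)1_{U_v^c},\qquad
\kappa=\sum_v\lambda T(x_v,\cdot)1_{U_v}.
\]
Every discovered label is a root or a child, so
\begin{equation}\label{eq:balance}
1_U=\xi_0+\lambda T1_D+M-\kappa .
\end{equation}
Since $\Gamma(I-\lambda T)=\lambda S$, it follows that
\begin{equation}\label{eq:resolvent}
\lambda S1_U=\Gamma\xi_0+\Gamma M-\lambda\Gamma T1_{U\setminus D}-\Gamma\kappa .
\end{equation}
We evaluate the four terms at $x=x_w$, for $h<R$. Let
$\gamma(y)=|\Gamma(x,y)|+|\Gamma T(x,y)|$. By lemma~\ref{lem:kernel},
\begin{equation}\label{eq:gamma}
N^{-2}\|\gamma\|_1+(I+G)\gamma(x)\leq C\ep/N .
\end{equation}
In particular $\hat\EE_{h,x}\sum_j\gamma(w_j)\leq C\ep/N$.

\emph{Roots.} The mean of $\langle\gamma,\xi_0\rangle$ is at most
$\rho\|\gamma\|_1+\hat\EE_{h,x}\gamma(w_0)\leq C\ep/N$.

\emph{Martingale.} The terms of $M$ whose variable $\xi$ lies on the spine
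contribute at most $\sum_j\gamma(w_j)$ to $|\Gamma M(x)|$. Given $w$, the
other terms form a stopped martingale. By (\ref{eq:spine}), its second moment
is at most
\[
\lambda\hat\EE_{h,x}\langle\gamma^2,TZ\rangle\leq C\|\gamma\|_2^2/N
\leq C\ep^2/N^2 .
\]

\emph{Queue.} If $w$ is processed, then $1_{U\setminus D}\leq Z_h+Z_{h+1}$.
For $k\in\{h,h+1\}$, classify walks by the index $j$ at which they leave the
spine. We find
\[
\hat\EE_{h,x}Z_k(y)\leq CN^{-2}+C\sum_{j\leq h}T^{h+k-2j}(x,y)
\leq CN^{-2}+C(I+G)(x,y).
\]
By (\ref{eq:gamma}), the mean of $\langle\gamma,Z_h+Z_{h+1}\rangle$ is at most
$C\ep/N$.

\emph{Collisions.} We have $\kappa\leq\lambda Z\cdot TZ$. With
$\Xi=\langle Z,(TZ)^2\rangle$, Cauchy-Schwarz gives
\[
\langle\gamma,\kappa\rangle\leq\lambda\langle\gamma^2,Z\rangle^{1/2}\,\Xi^{1/2}.
\]
By (\ref{eq:spine}), the mean of $\langle\gamma^2,Z\rangle$ is at most
$C\ep^2/N^2$. Lemma~\ref{lem:exp} and (\ref{eq:palm}) give $\EE\Xi\leq C$ and
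$\EE|Z|^2\leq CN^4$. Therefore
$\hat\PP(\Xi>t)=\EE[|Z|;\Xi>t]/\EE|Z|\leq Ct^{-1/2}$, and $\Xi$ is tight.

Thus $\eta_w=O(\ep/N)$ in $\hat\PP$-probability, as required.
\end{proof}

\subsection{Sufficient conditions: the surplus edges}
\label{sub:surplus}

A candidate is \emph{short} if it closes a cycle of length at most $2\ell+2$
in $F$, and \emph{long} otherwise. At a level $g\geq\ell$, it is long exactly
when its endpoints have different ancestors in generation $g-\ell$.

A \emph{loop} of level $g$ is a pair of walks $(w,w')$, neither of which
extends the other, where $w$ has length $g$ and $w'$ has length $g$ or $g+1$.
Let $\scrS$ be the set of their initial segments. The \emph{weight} of the
loop is $\PP(\scrS\text{ open})\,\lambda T(x_w,x_{w'})$. As in
(\ref{eq:palm}), an expected sum over surplus edges is bounded by the weighted
sum over loops of expectations $\EE_\scrS$.

The \emph{shape} of a loop is the graph on $\scrS$ formed by the parent edges
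and the edge $ww'$. It is either a path between two roots, or a cycle of some
length $k$ whose \emph{base} is joined to a root by a \emph{stem} of length
$j$. In the second case $(j,k)$ determines the lengths of both walks. Summing
over all labellings of one shape gives the total weights
\begin{equation}\label{eq:weights}
O(\rho^2n)=O(1/N)\quad\text{for a path},\qquad
\rho\lambda^{j+k}\tr T^k\quad\text{for a cycle}.
\end{equation}
Long shapes are the paths and the cycles with $k>2\ell+2$. By
lemma~\ref{lem:kernel}(iii), their total weight is at most $C/N$ per level.
For a vertex $s$ of a shape, put
\[
H_s=\sum_{s'\in\scrS}\bigl(G(x_{s'},x_s)+1_{\{s'\neq s,\;x_{s'}=x_s\}}\bigr).
\]

\begin{lemma}\label{lem:loop}
For every long shape and every vertex $s$ of it, the weighted mean of $H_s$ is
at most $C/N$.
\end{lemma}
\begin{proof}
Let $s'$ be at distance $i$ from $s$. We claim that the weighted probability
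of $(x_s,x_{s'})=(x,y)$ is at most $CT^i(x,y)/n$. For a path this is
immediate. In a cycle shape, a geodesic from $s$ to $s'$ misses an arc of
length at least $\ell$, possibly the whole cycle. Summing over the interior of
the maximal such arc gives a factor at most $2/n$. The remaining vertices off
the geodesic sum out to one, and the normalization is $\tr T^k\geq1/2$. This
proves the claim. There are at most three vertices at each distance from $s$,
so the mean of $H_s$ is at most $C\max(G+G^2)\leq C/N$.
\end{proof}

The \emph{tip} of a long loop of level $g\geq\ell$ consists of the at most
$2\ell+3$ elements of $\scrS$ that have length at least $g-\ell$. Let $k_s^+$
count the open one-step extensions of $s$, so that
$\EE_\scrS k_s^+\leq2+\lambda$. By (\ref{eq:first}) and lemma~\ref{lem:loop},
the weighted mean of
\begin{equation}\label{eq:tip}
\EE_\scrS\sum_{s\in\text{tip}}\bigl(Z(x_s)-1+TZ(x_s)+bk_s^+\bigr)
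\quad\text{is at most }C\ell/N .
\end{equation}

\begin{lemma}\label{lem:pairs}
Under $\PP$, the expected number of pairs of distinct long surplus edges whose
levels satisfy $\ell\leq g\leq g'\leq g+t$ is at most $C(t+\ell)/N$.
\end{lemma}
\begin{proof}
Condition the first loop $\scrS$ to be open. Then
$\EE_\scrS|Z_i|^2\leq CN^2$ for all $i$. Indeed, the roots outside $\scrS$
contribute mean $O(N)$ and variance $O(N^2)$ to $|Z_i|$. Each of the $O(N)$
elements of $\scrS$ contributes independently, with mean $O(1)$ and variance
$O(N)$.

The walks of the second loop have distinct initial segments of length
$g'-\ell$. Suppose that one of these segments is not in $\scrS$. Its
extensions involve no variable used by $\scrS$ or by the other walk. Summing
over them and over the closing edge gives a factor at most $C/n$, by
lemma~\ref{lem:kernel}(iii). Such loops therefore contribute at most
$CN^2/n=C/N$ for each $g'$.

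Otherwise the two walks leave $\scrS$ at distinct elements $s,s'$ of the tip,
and their continuations are disjoint. Given $s$ and $s'$, the total length of
the continuations determines both lengths. The sum over all levels is thus at
most $CG(x_s,x_{s'})$. By lemma~\ref{lem:loop}, the sum over $s,s'$ has
weighted mean at most $C\ell/N$. The first loops have total weight at most
$C$, which completes the proof.
\end{proof}

Let $\Pi$ be the law obtained by drawing $F$ from $\PP'$ and then including
each long candidate independently with probability $r=\lambda/n$. For given
$\ell$, this law does not depend on $T$.

\begin{proposition}\label{prop:surplus}
The total-variation distance between $\Pi$ and the $\PP$-law of $F$ with its
long surplus edges tends to zero.
\end{proposition}
\begin{proof}
Divide the levels into consecutive blocks of length
$\ell'=\lceil\ep^{1/4}N\rceil$, and drop the first $\ell$ levels of each
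block. Let $B_j$ be the set of long candidates at the retained levels of block
$j$, and let $\sigma$ be the set of surplus edges in $\bigcup_jB_j$. Write
$z_g$ for the size of generation $g$. Under $\PP'$ the forest embeds in a
Galton-Watson forest with Poisson$(\lambda)$ offspring, so
$\EE'z_g^4\leq CN^4$. There are at most $z_g^2+z_gz_{g+1}$ candidates at level
$g$. Hence
\begin{equation}\label{eq:blocks}
\sum_j\EE'\,r|B_j|\leq C,\qquad\sum_j\EE'(r|B_j|)^2\leq C\ell'/N\to0 .
\end{equation}
Under both $\PP$ and $\Pi$, the expected number of long edges at dropped
levels is at most $C\ell/\ell'\to0$.

Put $\Delta_s=T1_{U_s}(x_s)+bk_s$ and $\delta=(\ell/N)^{1/2}$. Call
$(u,v)\in B_j$ \emph{good} if the sum of $\Delta_s$ over its tip, omitting $u$
and $v$, is at most $\delta$. Let $\sigma^*$ consist of the edges of $\sigma$
that are good and alone in their block. By (\ref{eq:tip}), Markov's inequality
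and lemma~\ref{lem:pairs},
\begin{equation}\label{eq:star}
\PP(\sigma^*\neq\sigma)\leq C\delta+C\ell'/N\to0,\qquad\EE|\sigma|^2\leq C .
\end{equation}
Let $\scrH_j$ be generated by $F$, the labels of all generations up to the
first level of block $j$, and the surplus edges of earlier blocks. It
determines $\sigma^*$ in the earlier blocks. For $e\in B_j$, let
$\pi_e=\PP'(e\in\sigma^*\,|\,\scrH_j)$. We bound each $\pi_e$ from above, and
then their sum from below.

\emph{Upper bound.} Under $\PP'$, given $F$, the labels are drawn in the order
of the search. When $s$ is processed, a set of $k=k_s$ labels outside $U_s$ is
chosen with probability proportional to the product of the numbers
\[
\omega_y=\lambda T(x_s,y)/(1-\lambda T(x_s,y))\leq2b .
\]
Their elementary symmetric polynomials satisfy
$ke_k\geq e_{k-1}(\sum_{y\notin U_s}\omega_y-2kb)$. So if
$\Delta_s\leq\delta$, a specified child receives the label $y$ with
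probability at most
\[
\frac{\omega_ye_{k-1}}{ke_k}\leq
\frac{\omega_y}{\lambda(1-T1_{U_s}(x_s))-2kb}\leq e^{C\Delta_s}T(x_s,y).
\]
Let $e\in B_j$ have level $g$, and condition further on the labels up to
generation $g-\ell$. This fixes the labels $x,x'$ at which the two disjoint
lines of the tip begin. Prescribe all other labels on these lines. Each
$\Delta_s$ is known before the children of $s$ are labelled. Successive
conditioning therefore gives
\[
\EE'\bigl[1_{\{\text{labels as prescribed, all }\Delta_s\leq\delta\}}\,
e^{-C\sum_s\Delta_s}\,\big|\,\cdots\bigr]\leq\prod T ,
\]
where the product runs over the edges of the two lines. Multiply by the
probability of the closing edge and sum over the prescribed labels. The
conditional probability that $e$ is a good surplus edge is then at most
$e^{C\delta}\lambda T^i(x,x')$, with $i\in\{2\ell+1,2\ell+2\}$. By
lemma~\ref{lem:kernel}(iii), uniformly in $e$,
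\begin{equation}\label{eq:upper}
\pi_e\leq(1+o(1))\,r .
\end{equation}

\emph{Lower bound.} Fix a retained level $g$. The long candidates $(u,v)$ at
that level come from pairs $a,a'$ in generation $g-\ell$, with $a$ ahead of
$a'$, in two ways. Either $u$ descends from $a$ and $v$ from $a'$, both in
generation $g$; or $u$ descends from $a'$ and $v$ from $a$, with $v$ in
generation $g+1$.

Work under $\PP$, and condition on the search until generation $g-\ell$ is
complete. Count all open extensions of $a,a'$ of these two kinds, each with
the probability of its closing edge. The expected total is
\[
(\lambda T)^{2\ell+1}(x_a,x_{a'})+(\lambda T)^{2\ell+2}(x_a,x_{a'})
=(2+o(1))/n .
\]
Both extensions belong to $F$ unless $Z(x_s)>1$ for some $s$ in the tip. By
(\ref{eq:tip}), the expected loss at level $g$ is at most $C\ell/N^2$. Let
$\Lambda$ be the sum of $z_{g-\ell}(z_{g-\ell}-1)/n$ over the retained levels.
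We obtain
\[
\EE|\sigma|\geq(1-o(1))\EE\Lambda-o(1).
\]
Under $\PP'$, comparison with independent Galton-Watson trees rooted in
generation $g-\ell$ gives
\[
\sum_j\EE'r|B_j|\leq(1+o(1))\EE'\Lambda .
\]
Since $\EE'\Lambda^2\leq C$, proposition~\ref{prop:forest} implies that
$\EE'\Lambda\leq\EE\Lambda+o(1)$. Together with (\ref{eq:star}), it also
implies that $\EE|\sigma|\leq\EE'|\sigma^*|+o(1)$. Combining these four
inequalities, we get $\EE'\sum_e(r-\pi_e)\leq o(1)$. In view of
(\ref{eq:blocks}) and (\ref{eq:upper}), this means that
$\EE'\sum_e|\pi_e-r|\to0$.

\emph{Conclusion.} The set $\sigma^*\cap B_j$ has at most one element. Given
$\scrH_j$, its total-variation distance from independent sampling of $B_j$
with probability $r$ is therefore at most
$\sum_{e\in B_j}|\pi_e-r|+2(r|B_j|)^2$. By convexity, the expected distance
does not increase if we condition only on $F$ and the earlier part of
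$\sigma^*$. Couple block by block. By (\ref{eq:blocks}), the total probability
of failure tends to zero. Proposition~\ref{prop:forest} and (\ref{eq:star})
now give the assertion.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:suff}]
Apply proposition~\ref{prop:surplus} to $T$ and to $J$, with the same $\ell$.
This couples $X^n$ and $Y^n$, each with its roots, so that the forests and the
long surplus edges agree with probability tending to one.

By (\ref{eq:weights}), the expected number of surplus edges that close a cycle
of length $k$ in $F$ is at most $CN^{-1}\tr T^k$. By
lemma~\ref{lem:kernel}(iii), the cycles closed by short surplus edges have
expected total length at most $C\ep N$. Deleting these edges preserves the
vertex sets of the components. It increases distances by at most that total
length, since a geodesic can be diverted through $F$ at each deleted edge.
Moreover,
\[
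\sum_{k=3}^{2\ell+2}\tr T^k\leq2\ell+2\tau_n .
\]
So with probability tending to one there are no short surplus edges in $X^n$,
and none in $Y^n$ if \eqref{eq:C} holds.

It remains to identify the largest components. Let $\alpha>0$. By
theorem~\ref{thm:ER} we can choose $\delta>0$ and $L$ so that, with
probability at least $1-\alpha$, the graph $X^n$ satisfies
$|\scrC_1|>\dots>|\scrC_{m+1}|\geq\delta N^2$ and all its components have
diameter less than $R$. Generation $R$ is then empty. Choose $K$ with
$me^{-K\delta}\leq\alpha$. In either graph, the probability that one of the
$m$ largest components has size at least $\delta N^2$ but no root is at most
$\alpha$.

Outside these events, the $m$ largest components of $X^n$ are rooted. Hence
$Y^n$ has $m$ components of size at least $\delta N^2$, and its $m$ largest
are rooted too. They correspond in order to those of $X^n$. The coupling fails
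with probability at most $3\alpha+o(1)$. Let $\alpha\to0$ sufficiently slowly.
\end{proof}

\subsection{Necessary conditions}
\label{sub:nec}

For part (i) we read the resolvent identity in the opposite direction. The
limit of the sizes forces $S1_\scrC$ to be small for the component $\scrC$ of
a fixed vertex, while the martingale term bounds it from below.

\begin{proof}[Proof of theorem~\ref{thm:nec}(i)]
In this proof constants are absolute and \eqref{eq:B} is not assumed. The
matrix $\Gamma$ exists because $\lambda<1$. Search the whole component $\scrC$
of a single root $o$. Then (\ref{eq:balance}) becomes
\begin{equation}\label{eq:single}
(I-\lambda T)1_\scrC=1_{\{o\}}+M-\kappa .
\end{equation}
Put $t=T1_\scrC$, $\chi=\EE|\scrC|$ and $\chi_2=\EE|\scrC|^2/n$. Summing the
coordinates of (\ref{eq:single}) gives
\[
\EE|\kappa|=1-|\theta|\chi/N,\qquad |\kappa|\leq1+|\langle1,M\rangle| .
\]
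Thus $\chi\leq N/|\theta|$, and $\chi_2\leq\chi^3/n\leq|\theta|^{-3}$ by
lemma~\ref{lem:tools}(iii). Since $U_v$ contains $x_v$ and all labels processed
earlier, we also have $|\kappa|\geq\frac\lambda2\langle1_\scrC,t\rangle$.

In the notation of theorem~\ref{thm:ER}, Fatou's lemma gives
$\liminf\chi/N\geq f_2$ and $\liminf\chi_2\geq f_3$. As
$1-|\theta|f_2=f_3/2$, we obtain
\begin{equation}\label{eq:excess}
\EE|\kappa|\leq\chi_2/2+o(1),\qquad
\EE\langle1_\scrC,t\rangle\leq\chi_2+o(1).
\end{equation}
For $|\theta|\geq2$, the first inequality implies $\chi\geq N/(2|\theta|)$. By
lemma~\ref{lem:tools}(iii) and (iv),
$\EE|\kappa|^4\leq C\EE|\scrC|^2\leq C\chi^3$. H\"older's inequality then
yields
\begin{equation}\label{eq:kappa}
\EE|\kappa|^2\leq(\EE|\kappa|)^{2/3}(\EE|\kappa|^4)^{1/3}\leq C\theta^{-2}\chi .
\end{equation}

We show next that $\EE\|S1_\scrC\|_2^2\to0$. Let $E_{\rm in}$ and
$E_{\rm out}$ be the expected sums of $t(y)^2$ over $y\in\scrC$ and over
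$y\notin\scrC$. Then
\[
\EE\|S1_\scrC\|_2^2=E_{\rm in}+E_{\rm out}-\chi_2 .
\]
For $y\neq o$, let $\scrC^y$ be the component of $o$ after deletion of $y$.
Put $a_y=T1_{\scrC^y}(y)$ and $a_o=0$. Then $0\leq a_y\leq t(y)\leq1$, and
$a_y=t(y)$ if $y\notin\scrC$. The probability
$q_y=\PP(y\in\scrC\,|\,\scrC^y)$ lies between $1-e^{-\lambda a_y}$ and $a_y$.
The lower bound implies that $q_ya_y\geq\lambda(1-q_y)a_y^2+ca_y^3$. Hence
\[
\EE\langle1_\scrC,t\rangle\geq\lambda E_{\rm out}+c\,\EE\sum_ya_y^3
+\EE\sum_{y\in\scrC}(t(y)-a_y)\geq\lambda E_{\rm out}+c'E_{\rm in}.
\]
The last step uses $t(y)^2\leq2a_y^2+2(t(y)-a_y)$ and $q_y\leq a_y$. On the
other hand, by Cauchy-Schwarz and (\ref{eq:kappa}),
\[
E_{\rm out}\geq\frac1n\EE\bigl(|\scrC|-\langle1_\scrC,t\rangle\bigr)^2
\geq\chi_2-\frac Cn\EE\bigl[|\scrC||\kappa|\bigr]\geq\chi_2-\frac{C\chi^2}{n}
=\chi_2-o(1).
\]
Comparison with (\ref{eq:excess}) gives $E_{\rm in}\to0$ and
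$E_{\rm out}=\chi_2+o(1)$, as required.

By transitivity, all columns of $\Gamma$ have the same squared norm
$\alpha=n^{-1}\tr\Gamma^2$. Edge probabilities are at most $1/2$, so
orthogonality of the martingale increments gives
$\EE\|\Gamma M\|_2^2\geq\alpha(\chi-1)/2$. Also
$\|\Gamma(1_{\{o\}}-\kappa)\|_2\leq\alpha^{1/2}(1+|\kappa|)$. Apply $\Gamma$ to
(\ref{eq:single}) and use (\ref{eq:kappa}). If $|\theta|$ exceeds an absolute
constant, then
\[
\lambda^2\,\EE\|S1_\scrC\|_2^2\geq\alpha\chi/4 .
\]
Hence $\alpha=o(1/N)$, that is,
$\sum_{i\geq2}\mu_i^2/(1-\lambda\mu_i)^2=o(N^2)$. This forces
$N(1-\lambda\mu_i)\to\infty$ uniformly in $i\geq2$. Therefore
$1-\mu_i\sim1-\lambda\mu_i$ uniformly, and (\ref{eq:spec}) follows.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:nec}(ii)]
Suppose that $\tau_n\geq c_0N$ along a subsequence, with $c_0>0$. Take $K=L=1$
and put $\Theta=\sum_{k=3}^\ell\tr T^k$. Then
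$\Theta\geq\tau_n-2nb/\ell\geq c_0N/2$. For a small constant $a>0$, consider
the shapes with stem length in $[aN,2aN]$ and cycle length in $[3,\ell]$.
Their total weight is $W\asymp a\Theta/N$. Let $V$ count the surplus edges with
these shapes.

We first bound the weighted mean of $H=\sum_sH_s$. Read towards the root, the
labels of the stem form a random walk. The diagonal pairs $(s,s)$ and the
pairs with a member off the cycle therefore contribute at most
$CaN\max(G+G^2)\leq Ca$. Two distinct vertices of the cycle cut it into arcs of
lengths $k_1\leq k_2$. By lemma~\ref{lem:kernel}(i) and (iii), such pairs
contribute at most
\[
\frac C\Theta\sum_{1\leq k_1\leq k_2\leq\ell}\ \sum_{x,y}
k_2T^{k_2}(x,y)\,T^{k_1}(x,y)\,(I+G)(x,y)\leq\frac{C\ep n}{\Theta N^2}\to0 .
\]
By (\ref{eq:first}), the weighted probability that a label of the loop is
repeated, or is the end of another open walk, is thus at most $Ca+o(1)$. Fix
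$a$ so that this is less than $1/2$. When neither happens, both walks lie in
$F$. They form a candidate with probability $1/2$, according to the order of
the two children of the base. Hence $\EE V\geq W/4$.

Now condition a first loop $\scrS$ to be open, and count second loops. By
transitivity, those with base outside $\scrS$ contribute at most
$C\,\EE_\scrS|Z|\,\Theta/n\leq C\Theta/N$. Those with base in $\scrS$
contribute at most $CH$, as in the proof of lemma~\ref{lem:pairs}. Thus
$\EE V^2\leq CW(1+\Theta/N)$, and $\PP(V>0)\geq c_1$ for some $c_1>0$.

So with probability at least $c_1$, a rooted component of $Y^n$ contains a
cycle of length at most $\ell$ and a vertex at distance at least $aN$ from the
roots. This event does not involve $L$. Use the coupling of forests from the
proof of theorem~\ref{thm:suff}, with $K=1$ and $L$ large. Up to an event of
arbitrarily small probability, that component has the size of a component of
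$X^n$ with diameter at least $aN$. By theorem~\ref{thm:ER}, this size is at
least $\delta N^2$, with the same proviso and $\delta$ small. By
theorems~\ref{thm:suff} and~\ref{thm:ER}, the number of components of $Y^n$ of
that size is tight. So for some $m$, one of the $m$ largest components of
$Y^n$ has a cycle of length at most $\ell$ with probability at least $c_1/2$.

In $X^n$, for any fixed $K,L$, the expected number of such cycles within
distance $R$ of a root is at most $C\rho R\ell\to0$. For large $K,L$, the $m$
largest components are rooted and have diameter less than $R$, with
probability close to one. The probability that they contain such a cycle
therefore tends to zero, and the components are not equivalent.
\end{proof}

\subsection{Perturbations of the edge probabilities}

The row sums need not be exactly equal. The search inspects each pair with
probability $O(1/N)$, which weakens Janson's Hellinger condition by that
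factor.

\begin{proposition}\label{prop:pert}
Let $T$ satisfy \eqref{eq:B}. Theorem~\ref{thm:suff} remains true if $Y^n$ has
independent edges with probabilities $q_{xy}$ such that
\[
\sum_{x<y}\Bigl(\sqrt{q_{xy}}-\sqrt{\lambda T(x,y)}\Bigr)^2=o(n^{1/3}).
\]
\end{proposition}
\begin{proof}
We use the stopping argument for Hellinger processes (see \citealp{JS03},
chapter~V). Let $1-h_{xy}$ be the Hellinger affinity of the two Bernoulli laws
for the pair $xy$. Since $\lambda T\leq1/2$, the hypothesis gives
$\sum h_{xy}=o(N)$. Inspect pairs one at a time, first those needed by the
search and then the candidates. Each inspected pair has a discovered endpoint.
Under $\PP$, the sum of $h_{xy}$ over inspected pairs therefore has mean
$o(1)$.

Stop just before this sum would exceed a fixed $\delta\in(0,1)$. The square
root of the likelihood ratio, divided by the product of the affinities, is a
$\PP$-martingale with mean one. So the two laws of the stopped record have
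affinity at least $1-\delta$. Stopping has $\PP$-probability $o(1)$ and
$\delta$ is arbitrary, so the full records are asymptotically equivalent. The
proof of theorem~\ref{thm:suff} uses only this record and the independence of
the roots from the graph.
\end{proof}

For $T=J$ and $q_{xy}=\lambda_{xy}/n$, it suffices that
$\sum_{x<y}(\lambda_{xy}-\lambda)^2=o(n^{4/3})$. For whole labelled graphs and
uniformly small perturbations, the same sum has to be $O(n)$ for contiguity
\citep{Janson10}, and $O(n\log n)$ for remote contiguity at a polynomial rate
\citep{KR24}. The order $n^{4/3}$ cannot be improved, since it corresponds to
a change of $\theta$.

\section{Critical components of some inhomogeneous \ER\ graphs}
\label{sec:examples}

\begin{example}{\it (Expanders)}
Suppose that $\max_{i\geq2}|\mu_i|$ is bounded away from one. Then
$\beta_n=O(\max T)$ and $\tau_n=O(\tr T^2)$. For percolation on any such
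$d$-regular graph, transitive or not, the sizes are equivalent if
$d\gg n^{1/3}$, and the components are equivalent if $d\gg n^{2/3}$. The
components are also equivalent whenever $nT$ has entries between two positive
constants. The Cartesian product of two complete graphs on $n^{1/2}$ vertices
satisfies \eqref{eq:B}, but $\tr T^3\asymp n^{1/2}$. There the sizes are
equivalent and the components are not.
\end{example}

\begin{example}{\it (Finite-range percolation on tori)}
Fix $D\geq1$ and let $n=s^D$. On $(\mathbb Z/s\mathbb Z)^D$, put
$T(x,y)=(2W+1)^{-D}$ if $\|x-y\|_\infty\leq W$, where $1\leq W=o(s)$. Write
$\varrho=s/W$. The eigenvalues $\mu_k$ are products of normalized Dirichlet
kernels, indexed by frequencies $k$. They satisfy
$1-\mu_k\asymp|k|^2/\varrho^2$ for $|k|\leq c\varrho$, and the others are
bounded away from $\pm1$. Also $\tr T^j\asymp\varrho^D$ for $j=2,3,4$. Hence
\[
\sum_{k\neq0}\frac{\mu_k^2}{(1-\mu_k)^2}\asymp
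\varrho^D+\sum_{0<|k|\leq\varrho}\frac{\varrho^4}{|k|^4},\qquad
\tau_n\asymp\varrho^D+\sum_{0<|k|\leq\varrho}\frac{\varrho^2}{|k|^2}.
\]
By corollary~\ref{cor:iff}, equivalence holds at every $\theta$ if and only if
$W$ is of larger order than the entry in the following table.
\[
\begin{array}{l|ccccc}
&D=1&D=2&D=3&D=4&D\geq5\\\hline
\text{sizes}&s^{5/6}&s^{2/3}&s^{1/2}&s^{1/3}(\log s)^{1/4}&s^{1/3}\\
\text{components}&s^{5/6}&s^{2/3}(\log s)^{1/2}&s^{2/3}&s^{2/3}&s^{2/3}
\end{array}
\]
In these ranges the number of triangles in $Y^n$ has mean of order
$\varrho^D\to\infty$, and variance of at most the same order. In $X^n$ it is
tight. The whole graphs are therefore asymptotically singular, even without
labels.
\end{example}

\section{Conclusions and discussion}
\label{sec:disc}

The limitation observed by \citet{KR24} arises when entire graphs are
compared. For the largest components, likelihood methods reach the scale of
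the critical window. Under \eqref{eq:B} and \eqref{eq:C} they transfer all
isomorphism-invariant properties of any fixed number of largest components.
Under \eqref{eq:B} alone they transfer the exact sizes and the metric scaling
limit.

Three questions remain. First, necessity is proved only for transitive
matrices, and only for the window centred at $\lambda=1$. Graphs such as the
hypercube have a shifted window, and we do not know whether the sizes are
equivalent there. Second, proposition~\ref{prop:pert} is not claimed to be
optimal for unequal row sums, since its proof makes no use of the absence of
labels. Third, when \eqref{eq:B} holds and \eqref{eq:C} fails, it would be
useful to know the rates at which the components are remotely contiguous.

\appendix
\section{Results used in the proofs}
\label{app:tools}

\begin{theorem}\label{thm:ER}
Fix $\theta$, and let $\scrC_i=\scrC_i(X^n)$.
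\begin{itemize}
\item[(i)] {\rm\citep{Aldous97,JaSp07}} The sequence
$(N^{-2}|\scrC_i|)_{i\geq1}$ converges in distribution to a square-summable
sequence with $\zeta_1>\zeta_2>\dots>0$ almost surely. The moments
$f_k=\EE\sum_i\zeta_i^k$, $k\geq2$, are finite, and $f_3=2+2\theta f_2$.
\item[(ii)] {\rm\citep{ABG12}} The sequence of diameters of the $\scrC_i$,
divided by $N$, converges in distribution in the space of sequences with
summable fourth powers. In particular its maximum is tight, and its maximum
over $i>m$ tends to zero in probability as $n\to\infty$ and then $m\to\infty$.
\end{itemize}
\end{theorem}

\begin{lemma}\label{lem:tools}
The following inequalities hold, with absolute constants.
\begin{itemize}
\item[(i)] {\rm\citep{ZH10}} Consider a sum of independent Bernoulli variables
with means at most $p\leq1/2$. Its $\chi^2$-divergence from the Poisson law
with the same mean is at most $Cp^2$. Hence so is its Kullback-Leibler
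divergence.
\item[(ii)] {\rm(Khas'minskii's lemma)} If $u\geq0$ and
$\sum_{j=0}^hT^ju\leq1/2$, then a $T$-random walk $(y_j)$ satisfies
$\EE\exp\sum_{j=0}^hu(y_j)\leq2$. Indeed, the Markov property bounds the $k$th
moment of the sum by $k!\,2^{-k}$.
\item[(iii)] {\rm\citep{AN84}} In a graph with independent edges and
transitive edge probabilities, the component $\scrC$ of a vertex satisfies
$\EE|\scrC|^2\leq(\EE|\scrC|)^3$.
\item[(iv)] {\rm\citep{Burkholder73}} A real martingale started at zero, with
increments $d_i$ and conditional variances $v_i$, has fourth moment at most
$C\EE(\sum_iv_i)^2+C\EE\sum_id_i^4$.
\end{itemize}
\end{lemma}

\end{document}
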